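\documentclass[reprint,amsmath,amssymb,aps,longbibliography]{revtex4-2}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\begin{document}
\title{The trade-off between correlation order and angular resolution\\ in complete atom-centered descriptors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many machine-learning models of matter describe the surroundings of an atom by rotationally invariant correlations of the neighbor density.
Every implementation truncates this hierarchy at a correlation order $\nu$ and an angular cutoff $L$, and every truncation is known to assign the same features to some pair of different environments.
We determine, up to a constant factor in $\nu$, which truncations distinguish \emph{all} environments with at most $N$ neighbors.
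If $L\le N-2$, no correlation order is enough.
If $N-1\le L\le N^2/\log N$, the smallest sufficient order is proportional to $N^2/L$.
For every $L\ge N-1$ it is proportional to the sum of $N^2/L$ and the order needed with a complete angular basis.
The two coaxial rings of Domina and Ceriotti are therefore, up to a constant factor, the worst degeneracy that a finite angular basis can cause.
The results hold for any number of species, with or without reflections, and without any assumption of genericity or minimum distance.
They follow from a construction that recovers correlations of unlimited angular resolution exactly from longer correlations of limited resolution.
\end{abstract}
\maketitle

\section{Introduction}

Atom-centered symmetry functions~\cite{behler}, the SOAP power spectrum~\cite{bartok} and the atomic cluster expansion~\cite{drautz} all encode an atomic environment through invariant correlations of its neighbor density~\cite{willatt}.
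A model built on such features must give the same prediction for any two environments that share them.
It is therefore important to know when the features are \emph{complete}, meaning that they determine the environment up to symmetry.
The untruncated hierarchy is complete~\cite{dusson}, while its lowest orders are not~\cite{pozdnyakov}.

Domina and Ceriotti~\cite{domina} recently exhibited two ways in which higher orders fail.
The first does not depend on the basis: some noncongruent environments contain the same clusters of up to seven neighbors.
The second is caused by the angular cutoff $L$.
Two coaxial regular rings with coprime numbers of atoms $q_1$ and $q_2$ can be twisted against each other without changing any correlation of order up to $\nu$, whenever $q_1q_2>\nu L$.
A truncation that is complete for $N$ neighbors must thus have $\nu L$ at least of order $N^2$.

Much less is known about which truncations are sufficient.
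The closest result is that of Hordan, Derksen, Petrache and Dym~\cite{hordan}, who proved that the total degree of the invariant polynomials needed to separate clouds of $N$ points grows as $N^2$.
They deduced that a one-layer MACE model~\cite{mace} is complete with $\nu=N-1$ and $L\approx9N^2$.
The product of these two parameters exceeds the ring bound by a factor of order $N$.
A bound on the total degree does not close this gap, because it does not say how the degree is shared among the atoms.
The separating polynomials of Ref.~\onlinecite{hordan} place a degree of order $N^2$ on a single atom, which an angular cutoff forbids.

We prove that the ring bound gives the true scaling.
Once $L\ge N-1$, angular resolution and correlation order can be exchanged at constant product $\nu L\sim N^2$, until the order reaches the scale set by the basis-independent degeneracies.
For example, $L\sim N^{3/2}$ and $\nu\sim N^{1/2}$ give a complete descriptor, and neither exponent can be lowered without raising the other.
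We state the results and explain their mechanism below, and give full proofs in the supplementary material.

\section{Atom-centered descriptors}

An environment $X$ is a finite set of neighbors at distinct nonzero positions.
A neighbor $x$ has a distance $r_x$ from the center, a unit direction $\hat x$, and a species.
For each species the density coefficients are
\begin{equation}
c_{nlm}=\sum_x R_{nl}(r_x)\,Y^*_{lm}(\hat x),
\end{equation}
with the cutoff function included in $R_{nl}$.
A correlation of order $k$ is a product of $k$ coefficients coupled to zero total angular momentum.
The symmetry group $G$ may be $SO(3)$ or $O(3)$; in the second case only parity-even couplings are kept.
Two environments are congruent if an element of $G$ maps one to the other.
The truncation $(\nu,L)$ retains all correlations of order at most $\nu$ in which every factor has $l\le L$.

We call \emph{shell} the set of neighbors with a given species and a given distance from the center.
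We assume that, for each $l$, combinations of the radial functions take arbitrary values at the distances that occur in the two environments being compared.
For $N$ neighbors, the $2N$ functions $f_{\rm cut}(r)r^n$ with $0\le n<2N$ have this property if $f_{\rm cut}$ is positive inside the cutoff.
This number is within a factor of two of the minimum for a continuous, $l$-independent basis.
Indeed, the features of $N$ identical atoms on a half-line depend only on the sums $\sum_xR_n(r_x)$, and fewer than $N$ continuous functions cannot determine $N$ distances.
We can therefore concentrate on $\nu$ and $L$.

It is convenient to work in real space.
A \emph{cluster function} $F(x_1,\ldots,x_k)$ is a $G$-invariant function that depends arbitrarily on the shells of its arguments and polynomially on their directions.
Expansion in spherical harmonics shows that the linear combinations of retained order-$k$ correlations are the sums
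\begin{equation}
F[X]=\sum_{x_1,\ldots,x_k\in X}F(x_1,\ldots,x_k)
\label{eq:cluster}
\end{equation}
in which $F$ has degree at most $L$ in each direction.
Repeated neighbors are included.
We write $X\sim_{\nu,L}Y$ if $F[X]=F[Y]$ for all such $F$ with $k\le\nu$, and use $L=\infty$ for a complete angular basis.

Let $\nu^*(N,L)$ be the smallest $\nu$ for which $X\sim_{\nu,L}Y$ implies congruence whenever $X$ and $Y$ have at most $N$ neighbors.
The number $\nu^*(N,\infty)$ measures the basis-independent degeneracies, and belongs to the theory of reconstruction from decks~\cite{alon,pebody}.
The examples of Ref.~\onlinecite{domina} show that it is at least $8$ for large $N$.
Complete descriptors can also be obtained by leaving this hierarchy, for instance by attaching features to triplets of atoms~\cite{nigam}.
We use such reference frames in the proofs, but the only data we allow are the pooled sums in Eq.~\eqref{eq:cluster}.

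\section{Complete truncations of the hierarchy}

\begin{theorem}\label{thm:law}
Let $N\ge3$, and let $G$ be $SO(3)$ or $O(3)$.

(a) If $L\le N-2$, then $\nu^*(N,L)=\infty$.

(b) There is an absolute constant $C$ such that, for every $L\ge N-1$,
\begin{align}
\nu^*(N,L)&\ge\max\Big\{\frac{N(N-2)}{2L},\ \nu^*(N,\infty)\Big\},\label{eq:lower}\\
\nu^*(N,L)&\le C\,\frac{N^2}{L}+3\,\nu^*(N,\infty)+2.\label{eq:upper}
\end{align}
For $L\ge3N$ one can take $C=48$.

(c) $\nu^*(N,\infty)\le\log_2N+7$.
\end{theorem}

Up to constants, the costs of the two kinds of degeneracy simply add.
In particular,
\begin{equation}
\nu^*(N,L)=\Theta\!\left(\frac{N^2}{L}\right)
\quad\text{for } N-1\le L\le\frac{N^2}{\log N}.
\end{equation}
The main contribution is the upper bound~\eqref{eq:upper}.
The lower bounds come from the rings of Ref.~\onlinecite{domina}, and logarithmic bounds such as (c) go back to Alon, Caro, Krasikov and Roditty~\cite{alon}.

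\subsection{Ring degeneracies}

A regular $q$-fold ring contributes only to coefficients whose index $m$ is a multiple of $q$.
A correlation can detect the twist between two coprime rings only if each ring supplies a total index of magnitude at least $q_1q_2$, which requires $\nu L\ge2q_1q_2$.
Dividing the atoms almost equally between the rings gives Eq.~\eqref{eq:lower}.
Putting $N-1$ atoms on one ring and a single atom on the other gives part (a), because the larger ring looks axially symmetric for $L\le N-2$ (Sec.~S1).

\subsection{Exchanging angular resolution for correlation order}

The upper bound follows from a stronger statement, which does not restrict the total number of neighbors.
Call two neighbors \emph{noncollinear} if their directions are neither equal nor opposite.

\begin{theorem}\label{thm:exchange}
Suppose that every shell of $X$ has at most $N$ atoms, and that $X$ has two noncollinear atoms whose shells have at most $M\le N$ atoms each.
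Let $L\ge3N$, $k\ge0$, and
\begin{equation}
s=\Big\lfloor\frac{L}{3N}\Big\rfloor,\qquad
\nu=\Big\lfloor\frac{8M}{s}\Big\rfloor+3k+2.
\label{eq:order}
\end{equation}
Then $X\sim_{\nu,L}Y$ implies $X\sim_{k,\infty}Y$.
If $k\ge\lfloor\log_2(20M)\rfloor$, it implies that $X$ and $Y$ are congruent.
\end{theorem}

The first term of $\nu$ is at most $48MN/L$.
It contains the product of two shell populations, just as the ring condition contains $q_1q_2$, and rings of about $M$ and $N$ atoms show that it has the right size for $M\ge4$.
It is also paid only once, however large $k$ is.

To see the mechanism, consider how one would test whether two neighbors subtend a given angle.
An environment can contain about $N^2/2$ different angles, so the interpolating polynomial in $\hat x\cdot\hat z$ has a degree of order $N^2$.
From one fixed neighbor $x$, however, at most $N$ angles are seen.
Hordan \emph{et al.}~\cite{hordan} exploit this by first selecting the atoms with a prescribed list of inner products.
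That selection is itself of degree $N^2$ in one atom, and it is the step we replace.

We construct functions $e_i(x)$ that sum to one, and such that the atoms with $e_i(x)\ne0$ together see at most $sN$ angles in each shell.
We call them \emph{anchors}.
They are built along a chain, in which each link multiplies by an angular moment and passes the result to a new atom through an invertible kernel of low degree.
No atom of the chain then exceeds the cutoff.
The space of functions obtained in this way cannot keep growing, and within $2M/s$ links its dimension increases by less than $s$.
Slow growth forces the lists of angles to be linearly dependent on each of a family of sets, and dependent lists must be made of the same angles (Sec.~S2).

Every angle at an anchored atom can be tested exactly with degree below $sN\le L/3$.
This includes the zero angle, so the atom can be \emph{copied} onto a new summation index, which has its own budget of degree $L$.
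Two anchored atoms define a reference frame.
With $k$ copies of each, we can test whether $k$ prescribed positions in this frame are occupied, and so count clusters exactly (Sec.~S3).

\subsection{Cutoffs close to the threshold}

Each copy takes part in three angle tests, which is why Theorem~\ref{thm:exchange} needs $L\ge3N$.
In the remaining window $N-1\le L<3N$, Eq.~\eqref{eq:upper} asks only for an order proportional to $N$.
This follows from classical tools (Sec.~S4).
The signature curves of Cartan and Olver~\cite{olver} show that correlations of order $O(N)$ fix the coefficients with $l\le N-1$ up to symmetry.
An interpolation argument of the kind used in Prony's method~\cite{kunis} then shows that these coefficients fix the environment up to a rotation.
The threshold $L=N-1$ is thus exact.

\section{Conclusions}

A truncation of the density-correlation hierarchy is complete for $N$ neighbors when $L\ge N-1$, the product $\nu L$ exceeds a constant multiple of $N^2$, and $\nu$ exceeds a constant multiple of the complete-basis order.
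Each of the three conditions is necessary, up to the values of the constants.
The proof does not use the value of $\nu^*(N,\infty)$, so any bound on that quantity carries over directly to finite angular bases.

Theorem~\ref{thm:exchange} also shows where the difficult environments are found.
The order it requires is bounded in terms of $M$ alone.
If the center has a noncollinear shell of at most twelve atoms, a fixed order suffices as soon as $L$ is three times the largest shell population, whatever the radial cutoff.

These statements concern exact distinguishability around a single center.
The separating combination of features depends on the pair of environments, and we have not estimated its numerical conditioning.
We have also not optimized the constants, which for $L\ge3N$ are $1/2$ in Eq.~\eqref{eq:lower} and $48$ in Eq.~\eqref{eq:upper}.
It would be interesting to know whether the rings give the exact leading constant, and how the trade-off changes when a minimum interatomic distance is imposed.

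\onecolumngrid
\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary material}

\section*{S1. Ring degeneracies}

We recall the construction of Ref.~\onlinecite{domina}, counting the contributions of both rings.
Let $q_1$ and $q_2$ be coprime.
Place two rings of different radii in the $xy$ plane, with atoms at the azimuths $2\pi j/q_1$ and $\alpha+2\pi j/q_2$.
For $\alpha=0$ two atoms have the same direction, and for $\alpha=\pi/(q_1q_2)$ no two atoms do.
These two environments are therefore not congruent.
For any radial basis,
\begin{equation}
c_{nlm}=A_{nlm}\mathbf 1_{q_1|m}+A'_{nlm}\mathbf 1_{q_2|m}\,e^{-\mathrm im\alpha},
\label{eq:rings}
\end{equation}
with amplitudes that do not depend on $\alpha$.

Insert Eq.~\eqref{eq:rings} into a correlation and expand.
In each term the indices $m$ sum to zero.
If those taken from the second ring sum to $\mu$, those from the first sum to $-\mu$, and the term is proportional to $e^{-\mathrm i\mu\alpha}$.
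Since $\mu$ is divisible by $q_1q_2$, a term with $\mu\ne0$ has $\sum|m|\ge2q_1q_2$.
No retained correlation depends on $\alpha$ unless
\begin{equation}
\nu L\ge2q_1q_2.
\end{equation}

For $q_1=\lfloor(N-1)/2\rfloor$ and $q_2=q_1+1$ there are at most $N$ atoms, and $2q_1q_2\ge N(N-2)/2$.
Together with the trivial inequality $\nu^*(N,L)\ge\nu^*(N,\infty)$, this proves Eq.~\eqref{eq:lower}.
For $q_1=1$, $q_2=N-1$ and $L\le N-2$, the second ring contributes only to $m=0$.
The retained coefficients are then independent of $\alpha$, which proves Theorem~\ref{thm:law}(a).
In the setting of Theorem~\ref{thm:exchange} with $M\ge4$, let $q_1$ be the largest power of two not exceeding $M$ and $q_2$ the largest odd number not exceeding $N$.
This pair requires $\nu L\ge M(N-1)$.

\section*{S2. Construction of the anchors}

\textbf{Interpolation on the sphere.}
Polynomials of degree at most $\lfloor m/2\rfloor$ take arbitrary values on any $m$ distinct points of the unit sphere.
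To see this, single out one point $z$ and group the others in pairs, with possibly one left over.
No three points of a sphere lie on a line, so each group lies in a plane that misses $z$.
The product of the equations of these $\lfloor m/2\rfloor$ planes vanishes at all the points except $z$.

\medskip
\textbf{Slow growth gives a partition of unity.}
For spaces $U,D$ of real functions on a finite set $Z$, let $UD$ be the span of their pointwise products.
The next lemma is an elementary relative of Kneser's theorem for products of linear codes~\cite{mirandola}.

\begin{lemma}\label{lem:growth}
Suppose that $U$ and $D$ contain the constants and that $\dim UD<\dim U+s$.
Then there are $e_1,\ldots,e_u\in U$ with $\sum_ie_i=1$ such that, for each $i$, the restriction of $D$ to $\{x:e_i(x)\ne0\}$ has dimension at most $s$.
\end{lemma}

\begin{proof}
Let $u=\dim U$.
Choose $z_1,\ldots,z_u\in Z$ such that evaluation at these points is an isomorphism $U\to\R^u$, and let $e_i\in U$ satisfy $e_i(z_j)=\delta_{ij}$.
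The functions $\sum_ie_i$ and $1$ belong to $U$ and agree at every $z_j$, so they are equal.

Let $W$ be the subspace of $UD$ that vanishes at all the $z_j$.
Since $UD\supseteq U$, we have $\dim W=\dim UD-u\le s-1$.
For every $d\in D$, the function $e_id-d(z_i)e_i$ belongs to $W$.
Hence $e_iD\subseteq W+\R e_i$ has dimension at most $s$.
Finally, $e_iD$ is isomorphic to the restriction of $D$ to the set where $e_i\ne0$.
\end{proof}

\textbf{Anchors of bounded degree.}
Fix two environments $X$ and $Y$ with at most $N$ atoms in each shell, and let $L\ge3N$ and $s=\lfloor L/3N\rfloor$.
We label shells by their distance and species.
For $x$ in the disjoint union of $X$ and $Y$, let $E(x)$ be the environment that contains $x$, and $E_\tau(x)$ its shell with label $\tau$.

\begin{lemma}\label{lem:anchor}
Let $\sigma$ label a shell with at most $M\le N$ atoms in each environment, and let $Z\neq\emptyset$ be the disjoint union of these two shells.
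There are functions $e_i$ on $Z$ with the following properties.

(i) $\sum_ie_i=1$.

(ii) For every $i$ and $\tau$, the set
$S_{i\tau}=\{\hat x\cdot\hat z:\ x\in Z,\ e_i(x)\ne0,\ z\in E_\tau(x)\}$
has at most $sN$ elements.

(iii) Each $e_i$ is a linear combination of functions
\begin{equation}
x\longmapsto\sum_{y_1,\ldots,y_j\in E(x)}F(x,y_1,\ldots,y_j),
\label{eq:rooted}
\end{equation}
with $0\le j\le4M/s$, where $F$ is an $O(3)$-invariant cluster function of degree at most $N/2$ in $\hat x$ and at most $L$ in every other direction.
\end{lemma}

\begin{proof}
Let $D$ be the space of functions on $Z$ spanned by $1$ and by the moments
\begin{equation}
d_{\tau a}(x)=\sum_{z\in E_\tau(x)}(\hat x\cdot\hat z)^a,\qquad 0\le a<(s+1)N,
\end{equation}
for all shells $\tau$.
With $h=\lfloor N/2\rfloor$, define a linear operator on $\R^Z$ by
\begin{equation}
(Kf)(x)=\sum_{y\in E_\sigma(x)}(1+\hat x\cdot\hat y)^hf(y).
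\end{equation}
Its matrix has one block for each environment.
Each block is the Gram matrix of the tensors $(1,\hat x)^{\otimes h}$ for at most $N$ distinct directions.
These tensors are linearly independent by interpolation on the sphere, so $K$ is invertible.

Set $U_0=\R1$ and $U_{t+1}=\R1+K(U_tD)$.
Then $\dim U_{t+1}\ge\dim U_tD$.
Let $t$ be the first index for which $\dim U_tD<\dim U_t+s$.
Each earlier step raises the dimension by at least $s$, so this index exists and satisfies $1+ts\le|Z|\le2M$.
Lemma~\ref{lem:growth} provides functions $e_i\in U_t$ that satisfy (i).

For (ii), associate with $x\in Z$ the histogram $\mu_x$ of the pairs $(\tau,\hat x\cdot\hat z)$ with $z\in E_\tau(x)$.
Suppose that $s+1$ atoms with $e_i(x)\ne0$ had linearly independent histograms.
For each $\tau$, these histograms together involve at most $(s+1)N$ inner products, and polynomials of degree below $(s+1)N$ take arbitrary values on them.
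The moment vectors $(d_{\tau a}(x))_{\tau,a}$ of the $s+1$ atoms would then also be independent, contrary to Lemma~\ref{lem:growth}.
Thus the histograms of all atoms with $e_i(x)\ne0$ are linear combinations of at most $s$ of them.
Each of those involves at most $N$ inner products for each $\tau$, which proves (ii).

For (iii), we show by induction on $r$ that $U_r$ is spanned by functions of the form~\eqref{eq:rooted} with $j\le2r$ and the stated degrees.
This is clear for $r=0$.
The space $U_{r+1}$ is spanned by $1$ and the functions
\[
x\longmapsto\sum_{y\in E_\sigma(x)}(1+\hat x\cdot\hat y)^hf(y)\,d(y),
\]
where $f\in U_r$ and $d$ is $1$ or a moment.
This expression sums over at most two more atoms than $f$, namely $y$ and the atom $z$ inside $d$.
Its degree is $h\le N/2$ in $\hat x$ and less than $(s+1)N\le L$ in $\hat z$.
In $\hat y$ it is at most $N/2+N/2+(s+1)N\le3sN\le L$.
The other degrees are unchanged.
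Since $2t\le4M/s$, (iii) follows.
\end{proof}

\section*{S3. Counting clusters with a finite angular basis}

We prove Theorem~\ref{thm:exchange}.
The correlations of order one with $l=0$ show that $X$ and $Y$ have the same shell populations, so Lemma~\ref{lem:anchor} applies.

\medskip
\textbf{Frames.}
Consider the noncollinear pairs of atoms that lie in the same environment and in shells of at most $M$ atoms.
Choose one with the smallest angle $\alpha$, and let $\sigma,\sigma'$ be its shell labels, which may coincide.
A \emph{frame} of $E\in\{X,Y\}$ is a triple $\phi=(x,y,\eta)$, where $x,y\in E$ lie in the shells $\sigma,\sigma'$ and subtend the angle $\alpha$.
The sign $\eta$ is $+1$ for $G=SO(3)$ and takes both values $\pm1$ for $G=O(3)$.

For a given $x$ there are at most five choices of $y$.
Otherwise two choices would have azimuths about $\hat x$ differing by at most $\pi/3$.
Their directions would be distinct and at distance at most $\sin\alpha<2\sin(\alpha/2)$, contradicting the minimality of $\alpha$.
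The two environments together therefore have at most $20M$ frames.

Fix unit vectors $a,a'$ at angle $\alpha$.
Each frame determines a unique $g_\phi\in G$ with $g_\phi\hat x=a$, $g_\phi\hat y=a'$ and $\det g_\phi=\eta$.
We call $g_\phi E$ the \emph{view} from $\phi$.
For sites $p_1,\ldots,p_k$, each specified by a shell label $\tau_j$ and a direction $\hat p_j$, define
\begin{equation}
n_E(p_1,\ldots,p_k)=\#\{\text{frames }\phi\text{ of }E:\ p_1,\ldots,p_k\in g_\phi E\}.
\end{equation}
We will write this count as a linear combination of retained correlations, with the same coefficients for $E=X$ and $E=Y$.

\medskip
\textbf{Exact tests.}
Let $e_i$ and $e'_{i'}$ be anchors for the shells $\sigma$ and $\sigma'$, extended by zero to the other shells.
For a label $\tau$ and a real number $c$, Lemma~\ref{lem:anchor}(ii) gives a polynomial $P$ of degree less than $sN$ that agrees on $S_{i\tau}$ with the indicator of $\{c\}$.
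Let $\chi_i^{\tau,c}(x,z)$ be $P(\hat x\cdot\hat z)$ if $z$ has shell label $\tau$, and zero otherwise.
Whenever $e_i(x)\ne0$ and $z\in E(x)$,
\begin{equation}
\chi_i^{\tau,c}(x,z)=\mathbf 1[z\in E_\tau(x),\ \hat x\cdot\hat z=c],
\qquad\text{and in particular}\qquad
\chi_i^{\sigma,1}(x,z)=\mathbf 1[z=x].
\label{eq:test}
\end{equation}
Define $\psi_{i'}^{\tau,c}$ in the same way from $e'_{i'}$.

We also need to test orientation.
Let $(x,y,\eta)$ be a frame and put $h_j=\det(a,a',\hat p_j)$.
If $\hat x\cdot\hat z=a\cdot\hat p_j$ and $\hat y\cdot\hat z=a'\cdot\hat p_j$, the two triples of vectors have the same Gram matrix, so $\det(\hat x,\hat y,\hat z)=\pm h_j$.
In this case $g_\phi\hat z=\hat p_j$ holds exactly when $\eta\det(\hat x,\hat y,\hat z)=h_j$.
The indicator of this condition is
\begin{equation}
\omega_j^\eta(x,y,z)=\frac12\Big(1+\frac{\eta\det(\hat x,\hat y,\hat z)}{h_j}\Big)
\end{equation}
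if $h_j\ne0$, and $\omega_j^\eta=1$ if $h_j=0$.

\medskip
\textbf{The counting formula.}
For both environments,
\begin{equation}
\begin{aligned}
n_E(p_1,\ldots,p_k)=\sum_{i,i',\eta}\ \sum_{\substack{x_0,\ldots,x_k\in E\\ y_0,\ldots,y_k\in E\\ z_1,\ldots,z_k\in E}}
&e_i(x_0)\,e'_{i'}(y_0)\,\chi_i^{\sigma',\cos\alpha}(x_0,y_0)
\prod_{j=1}^k\chi_i^{\sigma,1}(x_{j-1},x_j)\,\psi_{i'}^{\sigma',1}(y_{j-1},y_j)\\
&\times\prod_{j=1}^k\chi_i^{\tau_j,\,a\cdot\hat p_j}(x_j,z_j)\,\psi_{i'}^{\tau_j,\,a'\cdot\hat p_j}(y_j,z_j)\,\omega^\eta_j(x_j,y_j,z_j).
\end{aligned}
\label{eq:ladder}
\end{equation}
To verify this, consider a term with $e_i(x_0)e'_{i'}(y_0)\ne0$.
By Eq.~\eqref{eq:test}, the third factor is the indicator that $\phi=(x_0,y_0,\eta)$ is a frame.
Applying Eq.~\eqref{eq:test} successively for $j=1,\ldots,k$ shows that the first product is the indicator that all $x_j=x_0$ and all $y_j=y_0$.
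Under these conditions, the second product is the indicator that $g_\phi z_j=p_j$ for every $j$.
None of these indicators depends on $i$ or $i'$, so the anchors sum to one and leave the required count.

We next check that Eq.~\eqref{eq:ladder} uses only retained correlations.
Substitute the expressions~\eqref{eq:rooted} for the two anchors.
Each resulting sum runs over at most $3k+2+\lfloor8M/s\rfloor=\nu$ atoms.
The degree in $\hat x_0$ and $\hat y_0$ is at most $N/2+2sN\le L$.
For $j\ge1$, each of $\hat x_j,\hat y_j,\hat z_j$ enters at most three tests and one determinant, so its degree is at most $3(sN-1)+1\le L$.
The atoms inside the anchors have degree at most $L$ by Lemma~\ref{lem:anchor}(iii).
Every factor is invariant under rotations.
A reflection has the same effect as $\eta\mapsto-\eta$, so for $G=O(3)$ the sum over $\eta$ is invariant under reflections too.
It follows that $X\sim_{\nu,L}Y$ implies
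\begin{equation}
n_X(p_1,\ldots,p_j)=n_Y(p_1,\ldots,p_j)\qquad\text{for all }0\le j\le k\text{ and all sites}.
\label{eq:counts}
\end{equation}

\textbf{Recovering the complete-basis correlations.}
The case $j=0$ says that $X$ and $Y$ have the same number $n_0$ of frames, which is positive by construction.
Let $F$ be a cluster function of $j\le k$ atoms and of any degree.
By invariance,
\begin{equation}
n_0\,F[E]=\sum_\phi F[g_\phi E]=\sum_{p_1,\ldots,p_j}F(p_1,\ldots,p_j)\,n_E(p_1,\ldots,p_j),
\end{equation}
where only finitely many terms are nonzero.
Equation~\eqref{eq:counts} gives $F[X]=F[Y]$, and so $X\sim_{k,\infty}Y$.

\medskip
\textbf{Congruence.}
Suppose that $X$ and $Y$ are not congruent, so that they have no view in common.
Start with the list of all their distinct views, of which there are at most $20M$.
While more than one remains, choose a site that belongs to some but not all of them.
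This divides the list into two nonempty classes, and we keep the smaller.
After at most $\lfloor\log_2(20M)\rfloor$ steps a single view is left.
Its indicator, as a function of the view $V$, is therefore a product of at most that many factors $\mathbf 1[p\in V]$ or $1-\mathbf 1[p\in V]$.
The sum of this product over frames is positive for one environment and zero for the other.
Expanding the product contradicts Eq.~\eqref{eq:counts} if $k\ge\lfloor\log_2(20M)\rfloor$.
This completes the proof of Theorem~\ref{thm:exchange}.

\section*{S4. Cutoffs close to the threshold}

This section is needed only for $N-1\le L<3N$.
The first lemma follows by keeping track of degrees in the signature method for binary forms~\cite{olver}.

\begin{lemma}\label{lem:band}
There is an absolute constant $C_0$ with the following property.
Let $(v_i)$ and $(w_i)$ be finite families of real spherical harmonics, where $v_i$ and $w_i$ have degree $l_i\le L$ and $L\ge1$.
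If all $SO(3)$-invariant polynomials of degree at most $C_0L$ agree on the two families, then one rotation maps every $v_i$ to $w_i$.
\end{lemma}

\begin{proof}
\textbf{Reductions.}
The invariants of degree at most two allow us to discard the indices with $l_i=0$ or $v_i=0$.
After complexification, $v_i$ and $w_i$ become binary forms $Q_i$ and $\tilde Q_i$ of order $2l_i$, and the action of rotations extends to $SL_2(\C)$.
The quadratic invariant $\|v_i\|^2=\|w_i\|^2$ of each form is nonzero.
Invariant polynomials separate the orbits of a compact group, so it is enough to find $g\in SL_2(\C)$ with $\tilde Q_i\circ g=Q_i$ for all $i$.

For each $i$ the solutions $g$, if there are any, form a Zariski-closed coset.
Domokos and Szab\'o~\cite{domokos} proved that, in a linear algebraic group over $\C$, any finite family of closed cosets with empty intersection has a subfamily with empty intersection whose size is bounded in terms of the group alone.
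We may thus assume that there are $m=O(1)$ forms.
All implied constants below are absolute, and $C_0$ is chosen large in terms of them.

A covariant is an equivariant polynomial map from the coefficients of the $Q_i$ to binary forms of a fixed order.
Its squared Hermitian norm is a rotation invariant of twice its degree.
Therefore
\begin{equation}
\text{a covariant of degree at most }C_0L/2\text{ vanishes at }Q\text{ if and only if it vanishes at }\tilde Q.
\label{eq:transfer}
\end{equation}
This remains true if $\tilde Q$ is moved by an element of $SL_2(\C)$.

\medskip
\textbf{Local rigidity.}
Write forms as polynomials in an affine coordinate $z$.
A quotient of covariants has weight $j$ if the order of the numerator minus that of the denominator is $j$.
Put $u=Q_1'/(2l_1Q_1)$.
If $F$ has weight $j$, then $\nabla F=F'-juF$ has weight $j-2$, since it is a multiple of the Jacobian of $F$ and $Q_1$ divided by $Q_1$.
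Define
\begin{equation}
\kappa=u'+u^2,\qquad \beta_0=\frac{\nabla\kappa}{\kappa}=\frac{\kappa'}{\kappa}+4u,\qquad\beta_i=\frac{\nabla Q_i}{Q_i}\quad(1\le i\le m).
\end{equation}
Here $\kappa$ is a nonzero multiple of the Hessian of $Q_1$ divided by $Q_1^2$, and has weight $-4$.
It is not identically zero, because a form with zero Hessian is a power of a linear form and has zero quadratic invariant.
The $\beta_i$ have weight $-2$.
All these quantities are unchanged when the forms are rescaled.
Tildes denote the same quantities for $\tilde Q$.

Suppose that a local biholomorphism $\varphi$ satisfies
\begin{equation}
\kappa=(\varphi')^2\,\tilde\kappa\circ\varphi,\qquad\beta_i=\varphi'\,\tilde\beta_i\circ\varphi\quad(0\le i\le m).
\label{eq:local}
\end{equation}
The equations for $\kappa$ and $\beta_0$ give $u=\varphi'\,\tilde u\circ\varphi-\varphi''/(2\varphi')$.
Substitution in $\kappa=u'+u^2$ yields
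\[
\kappa=(\varphi')^2\,\tilde\kappa\circ\varphi-\frac12\Big[\Big(\frac{\varphi''}{\varphi'}\Big)'-\frac12\Big(\frac{\varphi''}{\varphi'}\Big)^2\Big].
\]
The Schwarzian derivative in brackets must vanish, so $\varphi$ is the M\"obius map of some $g\in SL_2(\C)$.
The remaining equations say that $\tilde Q_i\circ g$ and $Q_i$ have the same logarithmic derivative, and are thus proportional.
Comparing quadratic invariants, we conclude that Eq.~\eqref{eq:local} implies $\tilde Q_i\circ g=\pm Q_i$ for every $i$.
Applied with $\tilde Q=Q$, the argument shows that every solution of Eq.~\eqref{eq:local} comes from the group
$H=\{g:Q_i\circ g=\pm Q_i\text{ for all }i\}$.

\medskip
\textbf{The axial case.}
Suppose first that all the functions $\beta_i^2/\kappa$ are constant.
Translations of the local coordinate $\int\!\sqrt\kappa\,\mathrm dz$ then satisfy Eq.~\eqref{eq:local} with $\tilde Q=Q$.
Hence $H$ is infinite, and so is the stabilizer of $Q$, an algebraic subgroup of finite index.
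Some nonzero element of the complexified Lie algebra therefore annihilates every $v_i$.
Its real and imaginary parts do so too, so the $v_i$ have a common axis of symmetry.
The same holds for the $w_i$, by applying~\eqref{eq:transfer} to the numerators of $(\beta_i^2/\kappa)'$.

After a rotation, $v_i=a_iP_{l_i}$ and $w_i=b_iP_{l_i}$ are multiples of Legendre polynomials, with $|a_i|=|b_i|\ne0$.
The Legendre expansion of $P_lP_{l'}$ has positive coefficients in the degrees $|l-l'|,|l-l'|+2,\ldots,l+l'$, and no other terms.
Hence $\int P_l^3>0$ for even $l$, and $\int P_l^3P_{l'}>0$ for odd $l\ge l'$.
The invariants $\int v_i^3$ and $\int v_i^3v_j$ now give $b_i=a_i$ for even $l_i$, and $b_i=\pm a_i$ with a common sign for odd $l_i$.
The minus sign is removed by a half-turn that reverses the axis.

\medskip
\textbf{The signature curve.}
Otherwise some $I=\beta_i^2/\kappa$ is not constant.
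Let $\theta=I'$, which has weight $-2$, and consider the rational map
\[
S=(I,\ \kappa/\theta^2,\ \beta_0/\theta,\ldots,\beta_m/\theta).
\]
Its components have weight zero.
Over a common denominator, they are quotients of covariants of degree $O(1)$ and order $O(L)$.
By~\eqref{eq:transfer}, $\tilde\theta\ne0$ and $\tilde S$ is defined.
The closure $\Gamma$ of the image of $S$ is an irreducible affine curve of degree $\delta=O(L)$.
An irreducible variety of degree $\delta$ is the common zero set of polynomials of degree at most $\delta$~\cite{heintz}.
Substituting $S$ in these polynomials and clearing denominators gives covariants of degree $O(L)$ that vanish at $Q$.
By~\eqref{eq:transfer}, $\tilde S$ also maps into $\Gamma$.

Both maps are nonconstant, so they are local isomorphisms above a generic point of $\Gamma$.
This gives a local biholomorphism $\varphi$ with $S=\tilde S\circ\varphi$.
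Differentiating the first component gives $\theta=\varphi'\,\tilde\theta\circ\varphi$, and the other components then give Eq.~\eqref{eq:local}.
After moving $\tilde Q$ we may therefore assume that $\tilde Q_i=\epsilon_iQ_i$ with $\epsilon_i=\pm1$.
The same argument with $\tilde Q=Q$ shows that any two points in a generic fiber of $S$ are related by $H$.

\medskip
\textbf{The signs.}
The sign vectors realized by $H$ form a subgroup of $\{\pm1\}^m$.
If it contains $\epsilon$, we are done.
If not, some character is trivial on this subgroup and equals $-1$ at $\epsilon$.
In other words, some product $P$ of distinct $Q_i$ is fixed by $H$ and has $\tilde P=-P$.
Let $2p=O(L)$ be its order.
The function $f=P\theta^p$ has weight zero and is invariant under $H$.
It is constant on generic fibers of $S$, so $f=\bar f\circ S$ for a nonzero rational function $\bar f$ on $\Gamma$.

Counted with multiplicity, $\mathrm dI$ has at most twice as many poles on the projective line as $I$, so $f$ has at most $2p$ times as many.
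Dividing by the degree of $S$ onto $\Gamma$, and using that $I$ is a coordinate on $\Gamma$, we find that $\bar f$ has at most $2p\delta$ poles on the smooth projective model of $\Gamma$.

Let $W$ be the space of polynomials of degree at most $r=\delta+2p$, restricted to $\Gamma$.
A generic projection onto a plane curve of degree $\delta$ shows that $\dim W\ge r\delta-\delta(\delta-3)/2$.
Both $W$ and $\bar fW$ consist of functions whose poles are bounded by one divisor of degree at most $r\delta+2p\delta$.
They thus lie in a space of dimension at most $r\delta+2p\delta+1$, whereas $2\dim W\ge r\delta+2p\delta+3\delta$.
Hence $\bar fB=A$ for some nonzero $A,B\in W$.
Clearing denominators in $P\theta^pB(S)-A(S)$ gives a covariant of degree $O(p+r)=O(L)$ that vanishes at $Q$.
It does not vanish at $\tilde Q$, because $\tilde P=-P$ while $\tilde\theta=\theta$ and $\tilde S=S$.
This contradicts~\eqref{eq:transfer}.
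\end{proof}

\begin{lemma}\label{lem:threshold}
For $N\ge3$ and both choices of $G$, $\nu^*(N,N-1)\le2C_0N$.
\end{lemma}

\begin{proof}
We may take $C_0$ to be an integer.
Let $X\sim_{2C_0N,\,N-1}Y$.
For $G=O(3)$, the products of two parity-odd correlations of order at most $C_0N$ are retained.
These odd correlations therefore agree on $X$ and $Y$ up to one common sign, which we remove by inverting $Y$ if necessary.
In both cases, Lemma~\ref{lem:band} now applies to the harmonic components of the shells.
After a rotation, every polynomial of degree at most $N-1$ has the same sum over corresponding shells of $X$ and $Y$.

Suppose that some shell differs, and discard its common atoms.
This leaves $n\ge1$ directions from each environment, and all $2n$ are distinct.
Interpolation on the sphere excludes $n\le N-1$, so $n=N$ and each environment consists of this one shell.
If the $2N$ directions are not coplanar, take three of them and a fourth, $z$, outside their plane.
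The other $2N-4$ lie on $N-2$ planes that miss $z$.
This gives a polynomial of degree $N-1$ that is nonzero only at $z$, a contradiction.

The directions thus lie on one circle, which we identify with the unit circle in $\C$.
The two sets have equal power sums, and hence equal elementary symmetric functions $\varepsilon_j$, for $1\le j\le N-1$.
Since the sets differ, their values of $\varepsilon_N$ differ.
Points of the unit circle satisfy $\varepsilon_{N-j}=\varepsilon_N\overline{\varepsilon_j}$, which forces $\varepsilon_1=\cdots=\varepsilon_{N-1}=0$.
Both sets are then regular $N$-gons on the same circle, and are related by a rotation.
\end{proof}

\section*{S5. Proof of the trade-off}

Theorem~\ref{thm:law}(a) and Eq.~\eqref{eq:lower} were proved in Sec.~S1.
For the upper bounds, let $X$ and $Y$ have at most $N$ neighbors.

Suppose first that each lies on a line through the center.
Every occupied shell is then a single atom or an antipodal pair.
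The shell populations and the inner products between the shell dipoles $\sum\hat x$ determine the environment up to a rotation, so $\nu=2$ and $L=1$ suffice.
In all other cases, after exchanging $X$ and $Y$ if necessary, the hypothesis on $X$ in Theorem~\ref{thm:exchange} holds with $M=N$.

For $L\ge3N$, apply that theorem with $k=\nu^*(N,\infty)$.
Since $s\ge L/(6N)$, the order in Eq.~\eqref{eq:order} is at most $48N^2/L+3\nu^*(N,\infty)+2$.
For $N-1\le L<3N$, Lemma~\ref{lem:threshold} gives $\nu^*(N,L)\le2C_0N\le6C_0N^2/L$.
This proves Eq.~\eqref{eq:upper}.

Finally, for $L=\infty$ the tests of Sec.~S3 can interpolate on all the inner products that occur in $X$ and $Y$.
Neither anchors nor copies are then needed, and $n_E(p_1,\ldots,p_k)$ is a correlation of order $k+2$.
The last paragraph of Sec.~S3 gives $\nu^*(N,\infty)\le\log_2(20N)+2<\log_2N+7$, which is Theorem~\ref{thm:law}(c).

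\end{document}
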